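# Mirror Langevin Monte Carlo: Second-Order Accuracy Under Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the Euler–Maruyama discretization of mirror Langevin dynamics for possibly nonconvex potentials, assuming self-concordance, relative smoothness and a mirror Poincaré inequality. Jiang's guarantee for this algorithm under isoperimetry leaves a KL bias that does not vanish with the stepsize. We show that $N$ linearly decaying steps give total variation error $\tilde O(1/N)$ and, under a mild growth condition, KL error $\tilde O(1/N^2)$. For well-conditioned problems with a separable mirror map or the logarithmic barrier of a polytope, $\tilde O(d+\sqrt{d/\delta})$ iterations from a warm start reach KL accuracy $\delta$. In the worst case every stepsize schedule needs $\Omega(\sqrt{d/\delta})$ iterations, and a constant stepsize needs $\tilde\Omega(d/\delta)$.

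## 1 Introduction

A mirror map lets a first-order method adapt to constraints and to curvature that changes from point to point. In sampling it also makes the noise depend on the position. Self-concordance controls only one derivative of the noise covariance, which is fewer than the usual theory of discretization asks for. We determine how accurate the simplest discretization can be at this level of regularity.

### 1.1 Mirror Langevin Dynamics and Its Discretization

Let $\pi=e^{-f}$ be a probability density on an open convex set $\mathcal X\subseteq\mathbb R^d$, with $f\in C^2$. Let $\phi\in C^3(\mathcal X)$ be of Legendre type with $\nabla^2\phi\succ0$. The mirror Langevin dynamics is

$$dY_t=-\nabla f(X_t)\,dt+\sqrt{2\nabla^2\phi(X_t)}\,dW_t,\qquad X_t=\nabla\phi^*(Y_t).\tag{1}$$

With independent standard Gaussians $z_k$, its Euler–Maruyama (EM) discretization is

$$y_k=y_{k-1}-h_k\nabla f(x_{k-1})+\sqrt{2h_k\nabla^2\phi(x_{k-1})}\,z_k,\qquad x_k=\nabla\phi^*(y_k).\tag{2}$$

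We write $\rho_k$ for the law of $x_k$ and $H_\pi(\rho)$ for the KL divergence of $\rho$ from $\pi$.

Theorem 1 of Jiang [10] treats a $\zeta$-self-concordant, $\alpha$-strongly convex mirror map and a relatively Lipschitz, $\gamma$-relatively smooth potential, under a mirror log-Sobolev inequality (LSI) with constant $\beta$. It gives

$$H_\pi(\rho_N)\le\delta+O(M^2\zeta^2d^2/\beta)\quad\text{after}\quad N=\tilde O\big(M^4\gamma^2d/(\beta^2\delta)\big)\text{ steps}.$$

Here $M=\exp(2\zeta D/\sqrt\alpha)$, and $D$ is the diameter of the range of $\nabla\phi$.

### 1.2 Decaying Stepsizes

We run the same iteration with

$$h_k=h\cdot\frac{N+1-k}{N},\qquad k=1,\dots,N.\tag{3}$$

From a warm start, total variation error $\sqrt\delta$ is reached after

$$N=\tilde O\left(\frac K\beta\Big(d+\kappa+\sqrt{\kappa d/\delta}\Big)\right),\qquad\kappa=\gamma/\beta,\tag{4}$$

iterations. Under a growth condition whose constant enters only logarithmically, the same count gives $H_\pi(\rho_N)\le\delta$. One can always take $K=\gamma+\zeta^2d$, and one can take $K=\gamma+\zeta^2$ for separable maps and logarithmic barriers of polytopes.

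Thus the residual bias and the constant $M$ disappear, and $d/\delta$ becomes $\sqrt{d/\delta}$. Strong convexity of $\phi$ and the Lipschitz condition are dropped, and LSI is weakened to a Poincaré inequality. A cold start adds a burn-in that depends on $\delta$ only through logarithms.

## 2 Related Work

Zhang, Peyré, Fadili and Pereyra [23] proved that (2) converges to a Wasserstein ball whose radius does not vanish. Li, Tao, Vempala and Wibisono [15] obtained a Wasserstein bias $O(\sqrt{dh})$ under contractivity and a modified self-concordance condition that is not affine invariant. The stochastic gradient analysis of [22] uses the same conditions. These bounds give distances of order $N^{-1/2}$, whereas ours are of order $N^{-1}$ and need no convexity of $f$. The mirror Poincaré inequality comes from the continuous-time study [6].

Other works change the algorithm. Ahn and Chewi [1], and the forward and backward schemes of [10], assume that the driftless diffusion is simulated exactly. The backward scheme has a $\delta^{-1/2}$ rate, using proximal steps and a Lipschitz condition on the relative Hessian of $f$. Under relative convexity, a Metropolis filter [20] or rejection sampling on path space with exact driftless simulation [4] gives polylogarithmic dependence on $1/\delta$. An unbiased chain is constructed in [3]. Our bounds concern the unadjusted iteration (2), which uses neither values of $f$ nor a diffusion oracle.

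For SDEs with smooth coefficients, weak order one goes back to [21], and [17] gives total variation bounds for decreasing steps. An $O(h^2)$ KL bound over a finite horizon is proved in [14] for uniformly elliptic equations with $C^3$ coefficients. For Hölder coefficients the order in [12] is essentially half the Hölder exponent. Our coefficients have one controlled derivative, and they may degenerate or be unbounded. For additive noise and strongly convex potentials, [18] shows that a Lipschitz gradient suffices for a Wasserstein bias of order $h\sqrt d$.

Several of our tools have precedents. Comparison through the backward equation is from [21], and grids refined near the terminal time are a standard response to rough terminal data [8]. Lemma 1 rests on a Bochner identity for Hessian metrics; see [11]. Lemma 2 controls a flow by moments of its divergence, as in [7], and resembles stationary acceptance estimates for Metropolis algorithms [5].

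## 3 Notation and Assumptions

**Notation.** We work on the dual domain $\mathcal Y=\nabla\phi(\mathcal X)$ and identify laws on $\mathcal X$ with their images, which leaves all divergences unchanged. An iterate that leaves $\mathcal Y$ is frozen, and this event counts toward the error. Put

$$\psi=\phi^*,\quad G=\nabla^2\psi,\quad A=G^{-1},\quad T=\nabla^3\psi,\quad\tilde f=f\circ\nabla\psi,\quad b=(\nabla f)\circ\nabla\psi .$$

The image of $\pi$ is $\nu=e^{-\tilde f}\det G$.

The symbol $|\cdot|=|\cdot|_y$ denotes the local norm of a vector or tensor, that is, its Frobenius norm after a linear change of coordinates making $G(y)=I$. Thus $|v|^2=v^\top Gv$ and $|\nabla u|^2=\nabla u^\top A\nabla u$. The associated inner product is $\langle\cdot,\cdot\rangle$, and $\ell=|b|$. All derivatives are ordinary partial derivatives.

We use $\|\cdot\|$ for the $L^2(\nu)$ norm, $\|\cdot\|_2$ for the Euclidean norm, and $\chi(\rho)=\|d\rho/d\nu-1\|$. Positive constants $C,c$ are universal and may change from line to line.

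**Assumption 1** ($\zeta$-Self-Concordance). *At every point, $|T[u,v,w]|\le2\zeta|u||v||w|$ for all $u,v,w$.*

Fix any $\bar\zeta\in[\zeta,\zeta\sqrt d]$ such that the matrix $T[v]$ satisfies $|T[v]|\le2\bar\zeta|v|$ everywhere. The choice $\zeta\sqrt d$ always works, so this is no additional assumption. It is the strong self-concordance parameter of [13]. Both parameters are preserved by conjugation, and separable maps have $\bar\zeta=\zeta$.

**Assumption 2** ($\beta$-Mirror-Poincaré). *For some $\beta>0$, every locally Lipschitz $u\in L^2(\nu)$ satisfies $\beta\operatorname{Var}_\nu(u)\le\|\nabla u\|^2$.*

In primal variables the right side is $\int\|\nabla_xu\|^2_{[\nabla^2\phi]^{-1}}d\pi$. So mirror LSI implies Assumption 2.

**Assumption 3** ($\gamma$-Relative Smoothness). *On $\mathcal X$, $-\gamma\nabla^2\phi\preceq\nabla^2f\preceq\gamma\nabla^2\phi$.*

This follows from either Assumption 6 or Assumption 7 of [10]. Differentiating $b=A\nabla\tilde f$ shows that it also follows, with constant $\gamma+2\zeta L$, from the $L$-Lipschitz and smoothness assumptions of Theorem 1 there.

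Increasing $\gamma$ if necessary, we take $\gamma\ge\beta$, and set

$$K=\gamma+\bar\zeta^2,\qquad\kappa=\gamma/\beta,\qquad\Lambda=\sqrt{Kd},\qquad\Lambda_p^2=(K+\zeta^2p)(d+p).$$

For $p\ge1$ we have $\Lambda\le\Lambda_p\le2p\Lambda$. The identities $\partial_vA=-AT[v]A$, $\partial_vb=\nabla^2f\,Gv$ and $\nabla\tilde f=Gb$ give

$$|\partial_vA|\le2\bar\zeta|v|,\quad|\partial_vb|\le\gamma|v|,\quad|T|\le2\Lambda,\quad|\nabla\log\det G|\le2\Lambda,\quad|\nabla\tilde f|=\ell,\quad|\nabla\ell|\le\gamma+\zeta\ell.\tag{5}$$

We also use the Dikin estimate [16, §5.1]. If $r=\zeta|y'-y|_y<1$, then $y'\in\mathcal Y$ and

$$(1-r)^2G(y)\preceq G(y')\preceq(1-r)^{-2}G(y).\tag{6}$$

For $r\le3/4$, the local norms at $y$ and $y'$ therefore agree up to universal factors, and $\ell(y')\le C(\ell(y)+\gamma|y'-y|_y)$.

## 4 Convergence Analysis

### 4.1 Continuous Time Process: Isoperimetry and Regularity

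The hypotheses of [10, Theorem 1] have to be relaxed, because three of them are incompatible. The frequent failure of mirror LSI has been noted before [1, 4]. The following statement is proved in Appendix A.

**Proposition 1** (Mirror LSI Excludes Lipschitz Potentials). *Under Assumption 1, if $\ell\le L<\infty$ everywhere, then $\pi$ satisfies no mirror LSI with a positive constant.*

Our assumptions allow both relatively Lipschitz targets and LSI targets.

The generator of (1) is $\mathcal Lu=A:\nabla^2u-b\cdot\nabla u$. Direct differentiation gives $\nabla\cdot(\nu A)=-\nu b$, so $\mathcal Lu=\nu^{-1}\nabla\cdot(\nu A\nabla u)$. The metric $G$ is complete (Appendix A), $\nu$ is finite, and the coefficients are $C^1$. We use the following standard consequences.

- The diffusion does not explode. Its semigroup $P_t$ is self-adjoint on $L^2(\nu)$, with Dirichlet form $\|\nabla u\|^2$.
- For bounded continuous $g$, the function $P_tg$ is a classical solution of $\partial_tu=\mathcal Lu$ for $t>0$.

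The nonzero spectrum of $-\mathcal L$ lies in $[\beta,\infty)$. For $\|g\|\le1$ the spectral theorem gives

$$t^{1/2}\|\nabla P_tg\|+t\|\mathcal LP_tg\|+t^{3/2}\|\nabla\mathcal LP_tg\|\le Ce^{-\beta t/2}.\tag{7}$$

Define

$$\mathsf a=(A,-b/\sqrt\gamma),\qquad U=(\nabla^2u,\sqrt\gamma\,\nabla u),\qquad\mathcal N(u)=\|\mathcal Lu\|+\sqrt\gamma\|\nabla u\|,$$

so that $\mathcal Lu=\mathsf a\cdot U$. One derivative of the coefficients is enough to control three derivatives of $u$.

**Lemma 1** (Derivatives along the Semigroup). *If $u=P_tg$ with $t>0$ and $g$ bounded and continuous, then*

$$\|U\|\le2\mathcal N(u),\qquad\|\nabla U\|\le C\big(\|\nabla\mathcal Lu\|+\sqrt K\,\mathcal N(u)\big).$$

### 4.2 EM-Discretized Process: Interpolation with a Stopping Rule

One step of (2) from $y$ is the value at time $h$ of

$$Y_t=y-tb(y)+\sqrt{2A(y)}\,W_t .$$

Call its kernel $Q_h$, and write $Y_t=y+\sqrt{2t}\,V_t$. When $y\sim\nu$, the pair $(y,V_t)$ has approximately the law $\mu(dy,dv)=\nu(dy)\,\mathsf N(0,A(y))(dv)$. The density of $\mu$ is $e^{-E}$, where

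$$E(y,v)=\tilde f(y)-\tfrac32\log\det G(y)+\tfrac12v^\top G(y)v+\text{const}.$$

A step is nearly reversible when $E$ changes little along the segment $y^r=y+rv$. To quantify this, set

$$\Delta_r=E(y^r,v)-E(y,v),\qquad\Xi=\Lambda+\ell(y)+(2\zeta+\sqrt\gamma)|v|_y+|\langle b(y),v\rangle|,$$

$$\Psi_s(y,v)=\min\Big\{1,\ s\Xi+\sup_{0\le r\le s}|\Delta_r|\Big\},$$

with $\Psi_s=1$ whenever $s\Xi\ge1$. If $s\Xi<3/2$, then $\zeta s|v|<3/4$ and (6) applies to the whole segment. So $\Psi$ is well defined, continuous, and nondecreasing in $s$. Let

$$\tau=\inf\{t>0:\Psi_{\sqrt{2t}}(y,V_t)=1\}.$$

We write $\mathbb P_y$ or $\mathbb P_\nu$ according to the law of the starting point. The next three statements are proved in Appendix B.

**Lemma 2** (Stopping Is Rare). *For $p\ge4$, $\|\Psi_s\|_{L^p(\mu)}\le Cs\sqrt p\,\Lambda_p$. If also $p\ge\log d$ and $t\le c/(p\Lambda_p^2)$, then*

$$\mathbb P_\nu(\tau\le t)\le\min\{e^{-p},\,C\Lambda^2t\}.$$

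For the analysis only, we follow $Y_t$ until time $\tau\wedge h$ and then follow the exact diffusion until time $h+\eta$. The very small extra time $\eta>0$ removes the singularity of (7) at $t=0$. This defines a Markov kernel

$$\tilde Q_hg(y)=\mathbb E_y\big[(P_{h+\eta-\tau\wedge h}\,g)(Y_{\tau\wedge h})\big].$$

**Lemma 3** (Comparison Kernel). *For $h\le\Lambda^{-2}$,*

$$\mathrm{TV}\big(Q_h(y,\cdot),\tilde Q_h(y,\cdot)\big)\le2\,\mathbb P_y(\tau\le h)+C\sqrt{\eta d/h}.\tag{8}$$

*For bounded continuous $g$,*

$$\tilde Q_hg-P_{h+\eta}g=\int_0^hR_tP_{h+\eta-t}\,g\,dt,\qquad R_tu(y):=\mathbb E_y\big[\mathbf 1_{t<\tau}\,(\mathsf a(y)-\mathsf a(Y_t))\cdot U(Y_t)\big].\tag{9}$$

The error $R_tu$ has size $\sqrt t$. Exchanging the two endpoints of the step changes the sign of $\mathsf a(y)-\mathsf a(Y_t)$, and near reversibility then makes the mean of $R_tu$ of size $t$.

**Proposition 2** (Error in One Step). *Let $u$ be as in Lemma 1, and let $t$ be as in the second part of Lemma 2. Then*

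$$\|R_tu\|\le C\Lambda\sqrt t\,\mathcal N(u),\tag{10}$$

$$\|R_tu\|\le C\sqrt{Kt}\,\mathcal N(u)+C\Lambda t\,\|\nabla\mathcal Lu\|,\tag{11}$$

$$|\nu(R_tu)|\le C\Lambda\sqrt K\,t\,\mathcal N(u)+C\Lambda t\,\|\nabla\mathcal Lu\|.\tag{12}$$

By (7), the last term is large only for steps near the end of the run. Those are the steps that (3) makes short.

**Theorem 1** (Second-Order Guarantee for EM). *Suppose Assumptions 1–3 hold and $\chi(\rho_0)\le\chi_0<\infty$. For $\varepsilon\in(0,1)$ put $\iota=\log(8Nd/\varepsilon)$ and $p=2\iota+2\log(1+\chi_0)$. Suppose that*

$$\frac1{\beta N}\le h\le\frac{c}{K\kappa+Kd\,\iota^2+p\Lambda_p^2}.\tag{13}$$

*For each of the following schedules there is a law $\tilde\rho$ with $\mathrm{TV}(\rho_N,\tilde\rho)\le\varepsilon$ that satisfies the stated bound.*

*(i) For the constant stepsize $h_k=h$,*

$$\chi(\tilde\rho)\le2e^{-\beta Nh/4}\chi_0+C\iota\sqrt{Kd\,h}.$$

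*(ii) For the linearly decaying stepsizes (3),*

$$\chi(\tilde\rho)\le2e^{-\beta Nh/8}\chi_0+C\iota(\iota+\sqrt\kappa)\,K\sqrt d\;h.$$

*Proof.* Take $\eta=c_1\varepsilon^2h/(dN^3)$ with a small universal $c_1$. Let $\tilde\rho_k=\rho_0\tilde Q_{h_1}\cdots\tilde Q_{h_k}$ and $t_k=h_1+\dots+h_k$. We will take $\tilde\rho=\tilde\rho_N$.

*Step 1: a recursion.* Fix $n\le N$ and $g\in C_c(\mathcal Y)$ with $\|g\|\le1$. Telescoping (9) gives

$$\tilde\rho_n(g)-\nu(g)=(\rho_0-\nu)(P_{t_n+n\eta}\,g)+\sum_{k\le n}\int_{t_{k-1}}^{t_k}\tilde\rho_{k-1}(r_t)\,dt,\tag{14}$$

where $r_t=R_{t-t_{k-1}}P_{t_n-t+(n-k+1)\eta}\,g$ on the $k$-th interval. The first term is at most $e^{-\beta t_n}\chi_0$ in absolute value. Each integrand satisfies

$$|\tilde\rho_{k-1}(r_t)|\le|\nu(r_t)|+\chi(\tilde\rho_{k-1})\|r_t\|.$$

Write $\theta=t_n-t$ and

$$m(\theta)=\Big(\frac1{\theta+\eta}+\sqrt{\frac\gamma\theta}\Big)e^{-\beta\theta/2},\qquad j(t)=\Lambda\min\Big\{\sqrt{h_k}\,m(\theta),\ h_k\theta^{-3/2}e^{-\beta\theta/2}\Big\}.$$

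Proposition 2 and (7) give

$$\|r_t\|\le C\big(\sqrt{Kh}\,m(\theta)+j(t)\big),\qquad|\nu(r_t)|\le C\big(\Lambda\sqrt K\,h\,m(\theta)+j(t)\big).$$

Since $\beta h\ge1/N$, we have $\log(1/(\beta\eta))\le C\iota$. Hence

$$I:=\int_0^\infty e^{\beta\theta/4}m(\theta)\,d\theta\le C(\iota+\sqrt\kappa),\qquad J_n:=\int_0^{t_n}e^{\beta\theta/4}j(t)\,dt\le C\iota\Lambda\sqrt h .$$

For $J_n$ we used the first entry of the minimum when $\theta\le h$, the second when $\theta>h$, and $\gamma h\le1$.

Suppose that $\chi(\tilde\rho_k)\le2e^{-\beta t_k/4}\chi_0+B$ for all $k<n$. On the $k$-th interval, $2e^{-\beta t_{k-1}/4}\le3e^{-\beta t/4}$. Taking the supremum over $g$ in (14) shows that $\tilde\rho_n$ has a density in $L^2(\nu)$ and that

$$\chi(\tilde\rho_n)\le(1+3\omega_n)e^{-\beta t_n/4}\chi_0+\omega_nB+S_n,\tag{15}$$

where $\omega_n=C(\sqrt{Kh}\,I+J_n)$ and $S_n=C(\Lambda\sqrt K\,hI+J_n)$.

*Step 2: a bound at every step.* By (13), $\omega_n\le1/3$ and $S_n\le S:=C\iota\Lambda\sqrt h\le1/2$. Induction in (15) with $B=2S$ gives, for both schedules,

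$$\chi(\tilde\rho_n)\le2e^{-\beta t_n/4}\chi_0+2S\qquad(n\le N).\tag{16}$$

This is the bound in (i).

*Step 3: the last iterate under (3).* On the last step, the first entry of the minimum bounds the contribution to $J_N$ by $C\iota\Lambda\sqrt{h/N}$. On step $k=N+1-i$ with $i\ge2$, we have $h_k=hi/N$ and $\theta\ge hi^2/(4N)$. The second entry bounds the contribution of this step by $8\Lambda\sqrt{h/N}/i$. Since $Nh\ge1/\beta\ge1/K$,

$$J_N\le C\iota\Lambda\sqrt{h/N}\le C\iota\Lambda\sqrt K\,h .$$

Apply (15) at $n=N$ with $B=2S$. We have $t_N\ge Nh/2$ and

$$2S\omega_N+S_N\le C\big(\iota\Lambda\sqrt K\,hI+J_N\big)\le C\iota(\iota+\sqrt\kappa)K\sqrt d\,h.$$

This is the bound in (ii).

*Step 4: return to the algorithm.* We have

$$\rho_N-\tilde\rho_N=\sum_k\tilde\rho_{k-1}(Q_{h_k}-\tilde Q_{h_k})Q_{h_{k+1}}\cdots Q_{h_N}.$$

By (16), $\|d\tilde\rho_{k-1}/d\nu\|\le2(1+\chi_0)$. Using (8), Cauchy–Schwarz, Lemma 2 and $h_k\ge h/N$,

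$$\mathrm{TV}(\rho_N,\tilde\rho_N)\le4N(1+\chi_0)e^{-p/2}+CN\sqrt{\eta dN/h}\le\varepsilon.\qquad\square$$

### 4.3 Iteration Complexity in KL Divergence

Assumptions 1–3 alone do not make $H_\pi(\rho_N)$ finite, as Section 5 shows. To control the exceptional mass $\varepsilon$ we use a crude growth condition. Its first case is the setting of a bounded Hessian ratio, which the constant $M$ of [10] is meant to describe. Its second case covers barriers.

**Assumption 4** (Growth). *In some affine coordinates, one of the following holds for some $R\ge2+K$.*

*(a) $\mathcal X=\mathbb R^d$, $\ R^{-1}I\preceq\nabla^2\phi\preceq RI$, and $\mathbb Ef(x_0)^2\le R$.*

*(b) $0\in\mathcal X\subseteq\{\|x\|_2\le R\}$, $\ \nabla\phi(0)=0$, and $\nabla^2\phi(0)=I$. Moreover $f(0)$, $\ \sup\ell$, $\ \sup\|\nabla\phi\|_{[\nabla^2\phi]^{-1}}$ and $\mathbb E\log^2(1+\|y_0\|_2)$ are all at most $R$.*

**Lemma 4** (Transfer to KL). *Suppose Assumptions 1–4 hold, all $h_k\le1/(2K)$, and $h_N\ge1/(\beta N^2)$. If $\mathrm{TV}(\rho_N,\tilde\rho)\le\varepsilon\le1$, then*

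$$H_\pi(\rho_N)\le2\chi(\tilde\rho)^2+\sqrt\varepsilon\,(RNd)^C.$$

The proof is in Appendix C.

**Corollary 1** (Iteration Complexity). *Suppose Assumptions 1–3 hold. Let $\delta\in(0,1)$ and $\lambda=\log(e+\chi(\rho_0))<\infty$. A block of constant steps followed by a block of linearly decaying steps achieves $\mathrm{TV}(\rho_N,\pi)\le\sqrt\delta$ with*

$$N=\tilde O\left(\frac K\beta\sqrt{\frac{\kappa d}\delta}+\frac\lambda\beta\big(K\kappa+\lambda\Lambda_\lambda^2\big)\right).$$

*Under Assumption 4, the same count achieves $H_\pi(\rho_N)\le\delta$. Here $\tilde O$ hides powers of the logarithms of $d$, $K/\beta$, $\lambda$ and $1/\delta$, and of $R$ in the KL statement.*

*Proof.* Apply Theorem 1(i) with $1/h=\tilde O(K\kappa+\lambda\Lambda_\lambda^2)$ for $\lceil C\lambda/(\beta h)\rceil$ steps. The resulting law is within $\varepsilon$ in total variation of a law with $\chi\le1$.

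Apply part (ii) to the latter law, with $1/h=\tilde O(K(d+\kappa+\sqrt{\kappa d/\delta}))$, for $\lceil C\log(2/\delta)/(\beta h)\rceil$ steps. Markov kernels contract total variation, so $\rho_N$ is within $2\varepsilon$ of a law with $\chi^2\le\delta/4$.

For total variation take $\varepsilon=\sqrt\delta/4$. For KL take $\varepsilon=\delta^2(RNd)^{-C}$ with $C$ large, and use Lemma 4. In both cases $N$ enters the upper bound in (13) only through logarithms. $\square$

*Remark.* For a warm start, meaning $\lambda=\tilde O(1)$, this is (4), and Theorem 1(ii) gives it without the first block. The dependence on the initial law is polynomial in $\lambda$, whereas the bound stated in [10] is logarithmic in $H_\pi(\rho_0)$.

### 4.4 Lower Bounds for Stepsize Schedules

Both instances below have $\pi=\mathsf N(0,I)$. They satisfy Assumptions 1–3 with $\zeta=\bar\zeta=1$, $\gamma=2$ and $\beta=1/2$, and they have $\frac12I\preceq\nabla^2\phi\preceq2I$. Appendix D contains the proofs.

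**Proposition 3** (Limits of EM).

*(i) Let $\phi=\|x\|_2^2/2$ and $\rho_0=\mathsf N(e_1,I)$. For every deterministic schedule, $H_\pi(\rho_N)\ge c\min\{1,d/N^2\}$.*

*(ii) For every $h\le c$ there is a mirror map for which every run with $h_N=h$ has $H_\pi(\rho_N)\ge c\,dh/\log(1/h)$.*

*Consequently, a constant stepsize that reaches KL accuracy $\delta\le c$ on all these instances needs $N\ge cd/(\delta\log(d/\delta))$.*

Thus, when $K/\beta=O(1)$ and $\delta\le c/d$, the bound (4) is optimal over all deterministic schedules, up to logarithms.

## 5 Examples

The counts in this section are for warm starts and total variation error $\sqrt\delta$. They also hold for KL error $\delta$ under Assumption 4.

**Newton Langevin.** If $f=\phi+\text{const}$, the Brascamp–Lieb inequality gives $\beta=\gamma=1$ [6]. For any such target with $\zeta=O(1)$, the count is $\tilde O(d^2+d^{3/2}/\sqrt\delta)$.

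Now let $\phi=-\sum_i\log(c_i-a_i^\top x)$ be the barrier of a bounded polytope. Let $B$ have rows $a_i^\top/(c_i-a_i^\top x)$, in coordinates where $B^\top B=I$. Then $\nabla^3\phi[v]=2B^\top\operatorname{diag}(Bv)B$ has Frobenius norm at most $2\|v\|_2$. So $\bar\zeta=1$, and the count is $\tilde O(d+\sqrt{d/\delta})$.

**Nonconvex potentials on the cube.** Take $\phi=-\sum_i\log(1-x_i^2)$ and any $f\in C^2([-1,1]^d)$. Then $\bar\zeta=1$, and Assumption 3 holds because $\nabla^2\phi\succeq2I$.

The substitution $x_i=\tanh u_i$ turns the uniform law into a product of logistic laws, and the metric into one comparable to the Euclidean metric. Tensorization and bounded perturbation [2] give $\beta\ge c\,e^{-(\max f-\min f)}$. This covers the constrained logistic regression problem for which [10] notes that $M$ is unbounded.

**Infinite KL without a growth condition.** Take $d=1$, $\psi(y)=\exp(\cosh y)$ and $f=\phi+\text{const}$. The ratio $\psi'''/(\psi'')^{3/2}$ is bounded, so Assumptions 1–3 hold. Here $\tilde f=(y\sinh y-1)\psi+\text{const}$, so $\nu(e^\psi)<\infty$. But $\psi$ has infinite mean under every nondegenerate Gaussian. The variational formula for entropy gives $H_\pi(\rho_N)=\infty$ for all $N\ge1$.

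## 6 Discussion

At the regularity given by self-concordance, a constant stepsize can leave a KL error of order $h$, up to logarithms, because the last Gaussian step erases fine structure of the dual density. Shortening the final steps repairs this, and the remaining error has order $h^2$.

We have not shown that the additive term $K(d+\kappa)/\beta$ in (4), or the dependence on $K/\beta$ and $\kappa$, is optimal. It would also be useful to shorten the burn-in from a cold start when a mirror LSI does hold.

## A Properties of the Mirror Geometry

### A.1 Completeness and Mirror LSI

By (6), the ellipsoid $\mathcal E_y=\{y':|y'-y|_y\le1/(2+2\zeta)\}$ is a compact subset of $\mathcal Y$. Every path from $y$ that leaves it has $G$-length at least $1/(4+4\zeta)$. The metric is therefore complete, and closed balls are compact by Hopf–Rinow.

Let $\varrho$ be the distance from a fixed point. It is unbounded, since $\mathcal Y$ is not compact. The functions $\xi_n=\min\{1,(2-\varrho/n)_+\}$ have compact support, increase to $1$, and satisfy $|\nabla\xi_n|\le1/n$.

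*Proof of Proposition 1.* The density of $\nu$ with respect to Riemannian volume is $e^{-F}$, where $F=\tilde f-\frac12\log\det G$ and $|\nabla F|\le L+\zeta d$. By (6), each $\mathcal E_y$ lies within distance $1$ of $y$, and its Riemannian volume is bounded below independently of $y$. Hence, with $c'>0$ independent of $y$,

$$\int e^{(L+\zeta d+1)\varrho}\,d\nu\ge c'e^{\varrho(y)}.$$

The integral is therefore infinite. Under mirror LSI, the Herbst argument [2, §5.4] makes all exponential moments of the $1$-Lipschitz function $\varrho$ finite. $\square$

### A.2 Moments of the Drift

**Lemma 5** (Drift Moments). *For $p\ge4$, $\|\ell\|_{L^p(\nu)}\le4\Lambda_p$.*

*Proof.* By (5),

$$\nu^{-1}\nabla\cdot(\nu b)=\nabla\cdot b+b\cdot\nabla\log\det G-\ell^2\le\gamma d+2\Lambda\ell-\ell^2.$$

Multiply by $\xi_n^p\ell^{p-2}$, integrate by parts, and use $|\nabla\ell|\le\gamma+\zeta\ell$. With $Z=\xi_n\ell$ this gives

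$$\nu(Z^p)\le\gamma(d+p)\,\nu(Z^{p-2})+(2\Lambda+\zeta p+p/n)\,\nu(Z^{p-1}).$$

By Hölder's inequality, $\|Z\|_{L^p}\le\sqrt{\gamma(d+p)}+2\Lambda+\zeta p+p/n$. Let $n\to\infty$. $\square$

### A.3 Derivative Estimates

*Proof of Lemma 1.* For $u,g\in H^2_{\rm loc}$ and a compactly supported Lipschitz weight $\omega$, we claim that

$$\int\omega\langle\nabla^2u,\nabla^2g\rangle\,d\nu=\int\omega\big(\mathcal Lu\,\mathcal Lg-\nabla^2f[\nabla u,\nabla g]\big)d\nu+\int\big(\mathcal Lu\,\langle\nabla\omega,\nabla g\rangle-\nabla^2u[A\nabla\omega,A\nabla g]\big)d\nu.\tag{17}$$

By approximation we may take $u,g$ smooth. Regard $X=\nabla_yu$ and $Z=\nabla_yg$ as vector fields in the primal variable $x$. Then $D_xX=\nabla^2u\,A$, and $\mathcal Lu=\operatorname{div}_\pi X:=\operatorname{div}X-\nabla f\cdot X$. With derivatives in $x$ and summation over repeated indices,

$$\partial_j\operatorname{div}_\pi X=\operatorname{div}_\pi(\partial_jX)-f_{ij}X_i.$$

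Two integrations by parts now give

$$\int\omega\operatorname{div}_\pi X\operatorname{div}_\pi Z\,d\pi=\int\big(-Z_j\partial_j\omega\,\operatorname{div}_\pi X+\partial_i(\omega Z_j)\,\partial_jX_i+\omega f_{ij}X_iZ_j\big)\,d\pi .$$

Substituting $\nabla_x=A\nabla_y$ gives (17).

Now let $u$ be as in the lemma. Taking both functions equal to $u$, and $\omega=\xi_n^2$, gives

$$\|\xi_n\nabla^2u\|^2\le\|\mathcal Lu\|^2+\gamma\|\nabla u\|^2+\tfrac2n\|\nabla u\|\big(\|\mathcal Lu\|+\|\xi_n\nabla^2u\|\big).$$

Letting $n\to\infty$ gives $\|\nabla^2u\|\le\mathcal N(u)$, and hence the first claim.

The coefficients are locally Lipschitz and $\mathcal Lu\in H^1_{\rm loc}$, so $u\in H^3_{\rm loc}$ by [9, Theorem 9.19]. Put

$$F_k=\mathcal L\partial_ku=\partial_k\mathcal Lu-\partial_kA:\nabla^2u+\partial_kb\cdot\nabla u .$$

By (5), $\|F\|\le\|\nabla\mathcal Lu\|+2\bar\zeta\|\nabla^2u\|+\gamma\|\nabla u\|$.

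Apply (17) to $\partial_ku$ and $\partial_lu$ with $\omega=\xi_n^2A_{kl}$, and sum over $k,l$. In coordinates with $G(y)=I$, the terms containing a derivative of $A$ are, up to sign, $\xi_n^2F_kT_{ikl}u_{li}$ and $\xi_n^2u_{kij}T_{ikl}u_{lj}$. The map $v\mapsto T[v]$ has norm at most $2\bar\zeta$. So these terms are bounded by $2\bar\zeta\xi_n^2|F||\nabla^2u|$ and $2\bar\zeta\xi_n^2|\nabla^3u||\nabla^2u|$. Thus

$$\|\xi_n\nabla^3u\|^2\le\|F\|^2+\gamma\|\nabla^2u\|^2+\big(2\bar\zeta+\tfrac2n\big)\|\nabla^2u\|\big(\|F\|+\|\xi_n\nabla^3u\|\big).$$

In the limit, $\|\nabla^3u\|\le C(\|F\|+\sqrt K\|\nabla^2u\|)$. This proves the second claim. $\square$

## B Proofs for Section 4.2: The Stopped Interpolation

The shear $(y,v)\mapsto(y^r,v)$ preserves Lebesgue measure. For $F\ge0$ it follows that

$$\int_{\{y^r\in\mathcal Y,\ |\Delta_r|\le1\}}F(y^r,v)\,d\mu\le e\int F\,d\mu.\tag{18}$$

We use two Gaussian inequalities, for a standard Gaussian $Z$ and a locally Lipschitz $F$. The first is Pisier's inequality [19]: $\|F(Z)-\mathbb EF(Z)\|_{L^p}\le C\sqrt p\,\|\nabla F(Z)\|_{L^p}$ for $p\ge2$. The second is

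$$\mathbb E\sup_{t_0/4\le t\le t_0}F(W_t/\sqrt t)^4\le C\,\mathbb E\big[F(Z)^4+\|\nabla F(Z)\|_2^4\big].\tag{19}$$

To prove (19), scale to $t_0=1$. For $t<t'$ in $[1/4,1]$, the pair $(W_t/\sqrt t,W_{t'}/\sqrt{t'})$ has the law of $(Z,Z\cos\vartheta+Z'\sin\vartheta)$. Here $Z'$ is an independent copy of $Z$, and $\vartheta\le C\sqrt{t'-t}$. Along this circular arc, position and velocity are independent standard Gaussians. So the increment of $F$ has $L^4$ norm at most $C\sqrt{t'-t}\,\|\nabla F(Z)\|_{L^4}$. Kolmogorov's chaining bound gives (19).

*Proof of Lemma 2.* We first bound the moments of $\Psi_s$. We have $\partial_r\Delta_r=\Theta(y^r,v)$, where

$$\Theta(y,v)=\langle b,v\rangle-\tfrac32\,v\cdot\nabla\log\det G+\tfrac12T[v,v,v].$$

For fixed $y$, the function $\Theta$ is odd in $v$, and $|\nabla_v\Theta|\le\ell+3\Lambda+\frac32|T[v,v]|$. The formula for the second moment of a Gaussian quadratic form gives

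$$\mathbb E_v|T[v,v]|^2=|\nabla\log\det G|^2+2|T|^2\le12\Lambda^2.$$

The gradient of $v\mapsto|T[v,v]|$ has norm at most $4\zeta|v|$. Pisier's inequality therefore bounds the $L^p$ norm of $|T[v,v]|$ by $C\Lambda+C\zeta\sqrt{p(d+p)}\le C\Lambda_p$. A second application, together with Lemma 5, gives $\|\Theta\|_{L^p(\mu)}\le C\sqrt p\,\Lambda_p$. By Lemma 5 the same bound holds for $\Xi$.

If $s\Xi<1$, integrating up to the first time that $|\Delta_r|$ reaches $1$ shows that

$$\min\Big\{1,\sup_{r\le s}|\Delta_r|\Big\}\le\int_0^s|\Theta(y^r,v)|\,\mathbf 1_{|\Delta_r|\le1}\,dr.$$

If $s\Xi\ge1$, then $\Psi_s\le s\Xi$. Minkowski's inequality and (18) prove the first claim.

We next bound the stopping probability. The function $\Psi_s$ is locally Lipschitz in $v$. Where $s\Xi<1$ and $r\le s$,

$$|\nabla_v\Delta_r|=\big|r\nabla_yE(y^r,v)+(G(y^r)-G(y))v\big|\le Cs\big(\ell+\gamma s|v|+\Lambda+\zeta|v|^2\big)\le C(1+|v|),$$

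and $|\nabla_v(s\Xi)|\le3$. Hence $|\nabla_v\Psi_s|\le C(1+|v|)$ almost everywhere.

Let $\mathbb P^0$ be the law under which $Y$ has no drift, so that $V_t=A(y)^{1/2}W_t/\sqrt t$. The definition of $\Psi$ is unchanged. Put $s_j=2^{-j}\sqrt{2t}$ and $F_j=(2\Psi_{s_j}-1)_+$.

If $\tau\le t$, monotonicity in $s$ gives $j\ge0$ and $t'\in[4^{-j-1}t,4^{-j}t]$ with $F_j(y,V_{t'})=1$. Apply (19) for each $y$, then Cauchy–Schwarz, and then the first claim with exponent $4p$:

$$\mathbb P^0_\nu(\tau\le t)\le C\sum_j\int(1+|v|)^4\mathbf 1_{\Psi_{s_j}>1/2}\,d\mu\le Cd^2\sum_j\mu(\Psi_{s_j}>\tfrac12)^{1/2}\le d^2\big(C\sqrt{pt}\,\Lambda_p\big)^{2p}.$$

If $2t\ell(y)^2\le1$, the Cameron–Martin density of $\mathbb P_y$ with respect to $\mathbb P_y^0$ on $[0,t]$ has second moment $e^{t\ell^2/2}\le e^{1/4}$. Otherwise $\tau\le t$ surely under both laws. In either case $\mathbb P_y(\tau\le t)\le2\,\mathbb P_y^0(\tau\le t)^{1/2}$. Jensen's inequality gives

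$$\mathbb P_\nu(\tau\le t)\le d\,\big(C\sqrt{pt}\,\Lambda_p\big)^p.$$

Choose $c$ so that the base of this power is at most $e^{-2}$. Since $d\le e^p$, the right side is at most $e^{-p}$. Keeping two factors of the base bounds it instead by $Ce^{-p}p\Lambda_p^2t\le C\Lambda^2t$. $\square$

*Proof of Lemma 3.* Let $r_0=1/(2\zeta+\sqrt\gamma)$. Until time $\tau$, the path stays in the compact set $\{|y'-y|_y\le r_0\}\subset\mathcal Y$. Itô's formula for $(P_{h+\eta-t}g)(Y_t)$, stopped at $\tau\wedge h$, gives (9).

For (8), put $a=\mathbb P_y(\tau\le h)$. We may assume $2h\ell(y)^2\le1$, since otherwise $a=1$. Extend $P_\eta$ by the identity outside $\mathcal Y$. By construction, $\tilde Q_h(y,\cdot)$ and $Q_hP_\eta(y,\cdot)$ are within $a$ in total variation. It remains to compare $Q_hP_\eta$ with $Q_h$.

Let $q$ be the Gaussian density of $Q_h(y,\cdot)$. Let $\xi$ equal $1$ for $|y'-y|_y\le r_0$ and decrease linearly to $0$ at radius $3r_0/2$. Set $g=\xi\sqrt{q/\nu}$. Then $q-g^2\nu$ is nonnegative and has mass at most $a$.

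On the support of $\xi$, (5) and (6) give $|\nabla\xi|\le C\Lambda$ and $|\nabla\log\nu|\le C(\ell(y)+\Lambda)$. Also $\int q\,|\nabla\log q|_y^2=d/(2h)$. Hence $\|\nabla g\|^2\le Cd/h$.

If $Z_t$ is the stationary exact diffusion, then

$$\|P_\eta g^2-g^2\|_{L^1(\nu)}\le\mathbb E|g(Z_\eta)^2-g(Z_0)^2|\le2\|g\|\,\big(\mathbb E|g(Z_\eta)-g(Z_0)|^2\big)^{1/2}\le2\sqrt{2\eta}\,\|\nabla g\|.$$

By symmetry of $P_\eta$, it follows that $\mathrm{TV}(Q_hP_\eta(y,\cdot),Q_h(y,\cdot))\le a+C\sqrt{\eta d/h}$. $\square$

*Proof of Proposition 2.* Put $s=\sqrt{2t}$, so that $s\Lambda\le1$, and let $\mathcal G=\{\Psi_s<1\}$. Under $\mathbb P_\nu$, the pair $(y,V_t)$ has $\mu$-density

$$w^0=\exp\big(-\tfrac s2\langle b,v\rangle-\tfrac{s^2}8\ell^2\big).$$

On $\mathcal G$ we have $|\log w^0|\le\Psi_s$. Let $w$ be the density of the part of this law on which $t<\tau$. Then

$$0\le w\le\mathbf 1_{\mathcal G}w^0\le e,\qquad\int(\mathbf 1_{\mathcal G}w^0-w)\,d\mu\le\mathbb P_\nu(\tau\le t),\qquad|1-\mathbf 1_{\mathcal G}w^0|\le C\Psi_s.$$

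Lemma 2 gives

$$\|1-w\|_{L^2(\mu)}\le Cs\Lambda.\tag{20}$$

Define $D(y,v)=(\mathsf a(y)-\mathsf a(y^s))\cdot U(y^s)$ on $\mathcal G$. Then $R_tu(y)=\mathbb E_v[wD]$, where $v\sim\mathsf N(0,A(y))$. By (5), $|\partial_v\mathsf a|\le2\sqrt K|v|$. Hence, on $\mathcal G$,

$$|\mathsf a(y)-\mathsf a(y^r)|\le Cs\sqrt K\,|v|\qquad(r\le s).\tag{21}$$

*Proof of (10).* Cauchy–Schwarz in $v$ and (21) give $|R_tu(y)|^2\le Cs^2Kd\;\mathbb E_v[\mathbf 1_{\mathcal G}|U(y^s)|^2]$. Integrate in $y$, and apply (18) and Lemma 1.

*Proof of (11).* Since $U\in H^1_{\rm loc}$, for almost every $(y,v)\in\mathcal G$,

$$D=\int_0^s\Big[-(\partial_v\mathsf a\cdot U)(y^r)+(\mathsf a(y)-\mathsf a(y^r))\cdot\partial_vU(y^r)\Big]dr.$$

For fixed $y$, the linear form $v\mapsto\partial_v\mathsf a\cdot U$ has norm at most $2\sqrt K|U|$. Gaussian integration therefore gives

$$\|\partial_v\mathsf a\cdot U\|_{L^2(\mu)}\le2\sqrt K\|U\|,\qquad\big\||v|\,|\partial_vU|\big\|_{L^2(\mu)}=\sqrt{d+2}\,\|\nabla U\|.\tag{22}$$

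Combining (18), (21) and (22) yields

$$\|\mathbf 1_{\mathcal G}D\|_{L^2(\mu)}\le Cs\sqrt K\|U\|+Cs^2\Lambda\|\nabla U\|.\tag{23}$$

Since $w\le e\mathbf 1_{\mathcal G}$, Lemma 1 and $s\Lambda\le1$ give (11).

*Proof of (12).* The involution $\sigma(y,v)=(y^s,-v)$ exchanges the endpoints of the step and preserves Lebesgue measure. Let

$$\mathcal S=\mathcal G\cap\sigma^{-1}\mathcal G,\qquad\bar w=\mathbf 1_{\mathcal S}\,e^{-\Delta_s/2}.$$

The measure $\bar w\mu$ has density $\mathbf 1_{\mathcal S}e^{-(E+E\circ\sigma)/2}$, so it is $\sigma$-invariant.

By (18) and the symmetry of $\mu$ in $v$, we have $\mu(\mathcal S^c)\le(1+e)\mu(\mathcal G^c)\le Cs^2\Lambda^2$. On $\mathcal S$ we have $|1-\bar w|\le C\Psi_s$. Together with (20), this gives $\|w-\bar w\|_{L^2(\mu)}\le Cs\Lambda$.

By invariance,

$$\nu(R_tu)=\int(w-\bar w)D\,d\mu+\frac12\int\bar w\,(D+D\circ\sigma)\,d\mu .$$

By (23), the first integral is at most $Cs^2\Lambda(\sqrt K\|U\|+\|\nabla U\|)$ in absolute value. In the second,

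$$D+D\circ\sigma=(\mathsf a(y)-\mathsf a(y^s))\cdot(U(y^s)-U(y))=(\mathsf a(y)-\mathsf a(y^s))\cdot\int_0^s\partial_vU(y^r)\,dr.$$

So (18), (21) and (22) bound it by $Cs^2\Lambda\|\nabla U\|$. Lemma 1 completes the proof. $\square$

## C Proofs for Section 4.3: KL Divergence

*Proof of Lemma 4.* In both cases of Assumption 4, $\mathcal Y=\mathbb R^d$. Let $r$ and $\tilde r$ be the $\nu$-densities of $\rho_N$ and $\tilde\rho$, and put $\bar r=\min(r,\tilde r)$. The convex function $\Phi(r)=r\log r-r+1$ satisfies

$$\Phi(r)\le\Phi(\bar r)+(r-\bar r)\log_+r,\qquad\Phi(\bar r)\le(\bar r-1)^2\le2(\tilde r-1)^2+2(\tilde r-\bar r).$$

Integrating and applying Cauchy–Schwarz gives

$$H_\pi(\rho_N)\le2\chi(\tilde\rho)^2+2\varepsilon+\sqrt\varepsilon\,\big(\mathbb E\log_+^2r(y_N)\big)^{1/2}.$$

Let $q$ be the transition density of the last step. The ratio $(r\nu)(y_N)/q(y_{N-1},y_N)$ has mean $1$, so the positive part of its logarithm has second moment at most $2$. Moreover,

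$$\log\frac{q(y_{N-1},y_N)}{\nu(y_N)}\le\frac d2\log\frac1{h_N}+\frac12\log\det G(y_{N-1})+\log\det A(y_N)+f(x_N),\tag{24}$$

and $1/h_N\le RN^2$. It suffices to bound the positive part of the right side in $L^2$ by $(RNd)^C$.

*Case (a).* Each log-determinant is at most $d\log R$. Let $u=x_k-x_{k-1}$, and let $n_k$ be the noise term in (2), so that $\|n_k\|_2^2\le2h_kR\|z_k\|_2^2$. The Bregman divergence of $\phi$ between $x_k$ and $x_{k-1}$ is at most $(y_k-y_{k-1})\cdot u$. This inner product is at least $\|u\|_2^2/R$. Relative smoothness and $\gamma h_k\le1/2$ give

$$h_k\big(f(x_k)-f(x_{k-1})\big)\le n_k\cdot u-\tfrac12(y_k-y_{k-1})\cdot u\le\tfrac R2\|n_k\|_2^2 .$$

Hence $f(x_N)\le f(x_0)+R^2\sum_k\|z_k\|_2^2$, which suffices.

*Case (b).* The primal Dikin ellipsoids lie in $\mathcal X$. So $\zeta\ge1/R$ and $G\preceq\zeta^2R^2I\preceq R^4I$. In particular $h_k\le R^2$.

Fix $x\in\mathcal X$ and $y=\nabla\phi(x)$. For $\|x'\|_2\le1/(2\zeta)$, the primal form of (6) gives $\|\nabla\phi(x')\|_2\le2R$. With $a=\|x'-x\|_{\nabla^2\phi(x)}$, the self-concordance inequality [16, Theorem 5.1.8] gives

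$$\frac{a^2}{1+\zeta a}\le(\nabla\phi(x')-y)\cdot(x'-x)\le2R(2R+\|y\|_2).$$

Thus $a\le R^C(1+\|y\|_2)$. Apply this to $x'$ and to $0$, and use the triangle inequality. The result is $A(y)\preceq R^C(1+\|y\|_2)^2I$. Since $\ell\le R$, the update (2) then gives

$$\log(1+\|y_k\|_2)\le\log(1+\|y_{k-1}\|_2)+C\log R+\|z_k\|_2 .$$

Finally, the bound on $\nabla\phi$ says that $|y|_y\le R$ for all $y$. So $|y|_{ty}\le\min\{R/t,\,R^2\|y\|_2\}$, and

$$f(x)\le f(0)+R\int_0^1|y|_{ty}\,dt\le R+R^3\big(1+\log(1+\|y\|_2)\big).$$

These estimates control every term of (24). $\square$

## D Proofs for Section 4.4: Lower Bounds

*Proof of Proposition 3.* (i) Put $a=\prod_k(1-h_k)$ and $c_k=h_k\prod_{j>k}(1-h_j)$. Induction gives $\rho_N=\mathsf N(ae_1,(1+v)I)$ with $v=\sum_kc_k^2$. Therefore

$$H_\pi(\rho_N)=\frac{a^2}2+\frac d2\big(v-\log(1+v)\big).$$

Since $\sum_kc_k=1-a$, Cauchy–Schwarz gives $v\ge(1-a)^2/N$. So either $|a|\ge1/2$ or $v\ge1/(4N)$, and the claim follows.

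(ii) Let $\omega^2=2h^{-1}\log(1/h)$, and take $\psi(y)=\sum_i\psi_1(y_i)$ with

$$\psi_1'(y)=y-\omega^{-2}\cos(\omega y).$$

For small $h$ we have $\psi_1''=1+\omega^{-1}\sin(\omega y)\in[3/4,5/4]$ and $|\psi_1'''|\le1$. This gives the stated parameters.

Let $\varphi$ be the standard normal density. Each marginal of $\nu$ is $\nu_1=\varphi(\psi_1')\psi_1''$, which differs from $\varphi\,\psi_1''$ by $O(\omega^{-2})$ in $L^1$. Hence

$$\int\sin(\omega y)\,d\nu_1=\frac1{2\omega}+O(\omega^{-2}).$$

Given $y_{N-1}$, each coordinate of $y_N$ is Gaussian with variance at least $8h/5$. So

$$|\mathbb E\sin(\omega y_{N,i})|\le e^{-4h\omega^2/5}=h^{8/5}.$$

For small $h$, each marginal of $y_N$ is therefore at total variation distance at least $1/(8\omega)$ from $\nu_1$. Pinsker's inequality and superadditivity of KL against a product measure give $H_\pi(\rho_N)\ge cd/\omega^2$.

For the last assertion, take a constant stepsize $h$ in (i). Then $v\ge h^2$ and $a=(1-h)^N$. A small KL error thus forces $h$ to be small and $Nh\ge1/2$. Part (ii) then forces $h\le C(\delta/d)\log(d/\delta)$, which gives the bound on $N$. $\square$
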